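\documentclass[letterpaper]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\Ppoly}{P/\mathit{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CoS}{\mathit{CoS}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tup}[1]{\langle #1 \rangle}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning Cooperative Games up to the Cost of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Random samples suffice to stabilize any cooperative game, but predicting the values of new coalitions can be intractable. We prove that stability makes prediction tractable when the numbers defining the game are \emph{generic}, as they are after an arbitrarily small random perturbation. One polynomial-time algorithm learns every generic superadditive game with polynomially many essential coalitions, under every distribution, with an error of at most the cost of stability of the coalition in question. In particular, it learns totally balanced games of this kind, such as assignment games, exactly. The error bound cannot be improved by any constant factor unless $\NP\subseteq\Ppoly$. The same algorithm learns network flow games exactly if the capacities are generic, the network is known, and its links are two-way; without any one of these three conditions the problem is cryptographically hard. The algorithm needs exact coalition values, of polynomial bit length.
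\end{abstract}

\section{Introduction}
A cooperative game assigns a value $v(S)$ to each coalition $S$ of players from $N=\{1,\dots,n\}$. In many of the standard examples, $v(S)$ is the optimum of a problem that the members of $S$ solve together. Consider a firm whose staff work in project teams. Each week some of the staff are available, they split into teams in the most profitable way, and the total revenue is recorded. An analyst has the attendance sheets and the totals. She does not know which teams are viable, what they earn, or which of them were ever formed. Can she predict next week's revenue?

\citet{BPZ} studied such questions in the probably approximately correct (PAC) model, and found that stabilizing a game is easier than learning it. For every game, a linear program over the sampled coalitions gives payoffs that a fresh coalition is unlikely to block. Yet network flow games cannot be properly learned in polynomial time unless $\NP=\mathit{RP}$. The first direction that they propose for further work is to connect approximate stability, measured for instance by the \emph{cost of stability}, with approximate learning.

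In the worst case, stability is of no help to a learner. Every subgame of an assignment game has a non-empty core, and we will see that learning these games is nonetheless as hard as inverting RSA. The hard instances, however, depend on arithmetic coincidences among the values of the teams. We show that when there are no such coincidences, the cost of stability is the right bound on the error of efficient prediction.

\subsection{Our Contribution}
We call a vector of weights \emph{generic} if it satisfies no linear equation with small integer coefficients. Any $d$ weights become generic with high probability if we append $O(d^2\log d)$ random low-order bits to each.

Our main result is in Section~\ref{sec:stability}. Take a non-negative superadditive game with $d$ essential coalitions, whose identities are unknown and whose values are generic. Theorem~\ref{thm:main} gives a polynomial-time algorithm whose predictions $h(S)$ satisfy
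$$v(S)\;\le\; h(S)\;\le\; v(S)+\CoS(S)$$
on all but $(n+d+1)^2$ terms of \emph{any} sequence of coalitions. Here $\CoS(S)$ is the subsidy needed to stabilize the subgame on $S$. PAC learning under every distribution follows, and the guarantee is exact wherever the core is non-empty. Theorem~\ref{thm:optimal} shows that the coefficient of $\CoS(S)$ is optimal. The algorithm never identifies a team. It extracts linear relations from the observed values, and uses them to write down a semidefinite program that implies the constraints of the unknown optimization problem.

Section~\ref{sec:common} applies the same algorithm to specific classes. Generic flow games are exactly learnable on every known two-way network. So are the generic versions of the min-sum functions and series-parallel networks on which the hardness proofs of \citet{BPZ} rest. We complement this with three cryptographic lower bounds; the least expected one is that general \emph{directed} networks remain hard even when they are known and generic. We also learn generic assignment games exactly, and generic matching games within any factor $1+\eps$.

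Our learners are improper, and they rely on exact values. All of our lower bounds apply to improper learners with exact values too, so these two features alone do not explain the positive results.

\subsection{Related Work}
Much of the work following \citet{BPZ} computes solution concepts from samples without learning the game \citep{BSV,JZ,YP}. The closest results on predicting values concern combinatorial valuations. \citet{BH} introduce learning up to a multiplicative factor (PMAC learning). \citet{BCIW} learn OXS valuations, which are assignment games with one side always present, within a factor proportional to the size of that side. \citet{FK} ask whether OXS valuations can be efficiently learned even under the uniform distribution. For generic weights we learn them exactly, under all distributions.

Perturbing the weights is the smoothed analysis of \citet{ST}. \citet{KSDK} learn $s$-sparse polynomials with perturbed coefficients from uniform samples, in time exponential in $s$. \citet{DSV} show that some neural networks stay hard to learn after perturbation. Lattice reduction has been used to learn from high-precision labels when the \emph{inputs} are Gaussian \citep{AHSS,SZB}.

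Our algorithm draws on three known ideas. Lemma~\ref{lem:relations} is the orthogonal lattice step in the attack of \citet{NS} on the hidden subset sum problem. That attack, like its refinements by \citet{CG20,CG21}, goes on to recover hidden $0/1$ vectors that are random; ours are adversarial, and we do not recover them. Our relaxation is a moment relaxation in the sense of \citet{Lasserre}, specifically a theta body of \citet{GPT}, who observed that such bodies satisfy every valid inequality whose slack takes few values. Finally, bounding mistakes by the growth of a span is the closure method, as in \citet{HSW}.

\section{Preliminaries}
\subsection{Cooperative Games}
A game is a function $v:2^N\to\Z$ with $v(\emptyset)=0$; rational values are scaled to integers. We write $x_i(S)$ for the indicator of $i\in S$, and $p(S)=\sum_{i\in S}p_i$. A payoff vector $\vec p\in\R^S$ \emph{stabilizes} $S$ if $p(T)\ge v(T)$ for all $T\subseteq S$. The \emph{cost of stability} \citep{CoS} of the subgame on $S$ is
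$$\CoS(S)=\min\{p(S)\mid \vec p\text{ stabilizes }S\}-v(S).$$
It is zero exactly when that subgame has a non-empty core. If this holds for all $S$, the game is \emph{totally balanced}.

A \emph{synergy game} \citep{CS} is given by non-empty \emph{teams} $B_1,\dots,B_d\subseteq N$ with positive weights $w_1,\dots,w_d$. The value $v(S)$ is the largest total weight of pairwise disjoint teams contained in $S$. Every non-negative superadditive game has this form. As teams one takes its \emph{essential} coalitions: those whose value is positive and exceeds the total value of each of their proper partitions.

More generally, a \emph{representation} of $v$ consists of weights $\vec w\in\Z^d$ and a map $\vec y:2^N\to\{0,1\}^d$ such that
$$v(S)=\tup{\vec w,\vec y(S)}\qquad\text{for all }S\subseteq N.$$
In a synergy game, $\vec y(S)$ marks the teams of an optimal packing. In a flow game, it will mark the arcs of a minimum cut. The learner sees neither $\vec w$ nor $\vec y(S)$. It is given $n$, $d$ and an upper bound $W$ on $\max_j|w_j|$.

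\subsection{PAC Learning}
A \emph{guarantee} specifies which predictions $h(S)$ are acceptable. Examples are $h(S)=v(S)$ (\emph{exact} learning) and $v(S)\le h(S)\le\rho\, v(S)$ (learning \emph{within a factor} $\rho$). A PAC learner receives pairs $(S,v(S))$, with the coalitions drawn independently from an unknown distribution $\mathcal D$, which may depend on the game. With probability at least $1-\delta$ it must output a hypothesis $h$ that is acceptable on a set of coalitions of $\mathcal D$-measure at least $1-\eps$. It is \emph{efficient} if producing $h$ and evaluating $h$ take time polynomial in $n$, $d$, $\log W$, $\frac1\eps$ and $\frac1\delta$. The hypothesis may be any program.

Our algorithms work in the more demanding online model. In each round an adversary presents a coalition $S$, the learner predicts $h(S)$, and then $v(S)$ is revealed. A deterministic learner has \emph{update bound} $Q$ if it changes its state in at most $Q$ rounds and predicts acceptably in all other rounds. The following conversion is standard \citep{Angluin}.

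\begin{lemma}\label{lem:online}
An online learner with update bound $Q$ yields a PAC learner that uses at most $(Q+1)t$ samples, where $t=\lceil\frac1\eps\ln\frac{Q+1}\delta\rceil$.
\end{lemma}
\begin{proof}
Run the learner on the samples until some state survives $t$ consecutive rounds, and output the prediction rule of that state. A state that predicts unacceptably with probability greater than $\eps$ survives with probability at most $(1-\eps)^t\le\delta/(Q+1)$. At most $Q+1$ states are visited.
\end{proof}

\subsection{Generic Weights}
Let $H_d=(8d)^d$. We say that $\vec w\in\Z^d$ is \emph{generic} if
$$\tup{\vec a,\vec w}\ne0\qquad\text{for all }\vec a\in\Z^d\text{ with }0<\|\vec a\|_\infty\le H_d.$$
A game in one of our classes is generic if its weight vector is.

\begin{lemma}\label{lem:generic}
Let $w_1,\dots,w_d$ be independent random integers, none of which takes any single value with probability greater than $\delta(2H_d+1)^{-d}$. Then $\vec w$ is generic with probability at least $1-\delta$.
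\end{lemma}
\begin{proof}
Fix $\vec a$ with $a_j\ne0$. Given the other weights, at most one value of $w_j$ solves $\tup{\vec a,\vec w}=0$. Take a union bound over $\vec a$.
\end{proof}

For example, let an adversary choose weights that are multiples of $2^{-b}$, and add to each an independent, uniformly random multiple of $2^{-b}$ in $[0,\sigma]$. After scaling by $2^b$, Lemma~\ref{lem:generic} applies with $b=O(d^2\log(2d)+\log\frac1{\sigma\delta})$. Our running times therefore remain polynomial even if $\sigma$ is exponentially small. The combinatorial structure of the game is not perturbed.

\section{Stability and Learnability}\label{sec:stability}
We first describe an algorithm for an arbitrary generic representation, and then bound its error for synergy games. The starting point is that the observed values reveal all linear relations among the hidden vectors $\vec y(S)$.

\begin{lemma}\label{lem:relations}
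Let $\vec w$ be generic, and let $\vec y(S_1),\dots,\vec y(S_r)$ be linearly independent. Given $v(S_0),v(S_1),\dots,v(S_r)$, one can decide in polynomial time whether $\vec y(S_0)$ is a linear combination of these vectors, and if so, find the coefficients.
\end{lemma}
\begin{proof}
Let $R=2^r(r+1)\,r!$ and consider the lattice of rank $r+1$ formed by the vectors
$$\Big(\vec a,\;(R+1)\sum_{i=0}^r a_iv(S_i)\Big),\qquad \vec a\in\Z^{r+1}.$$
The algorithm of \citet{LLL} finds, in polynomial time, a non-zero lattice vector at most $2^{r/2}$ times as long as a shortest one.

Suppose that $\vec y(S_0)$ is in the span. By Cramer's rule, $\sum_ia_i\vec y(S_i)=\vec 0$ for a non-zero integer vector $\vec a$ with $\|\vec a\|_\infty\le r!$. Then $(\vec a,0)$ is in the lattice, so the vector found has length at most $R$.

Conversely, suppose that the vector found has length at most $R$. Its last coordinate is a multiple of $R+1$, and hence is zero. Thus the integer vector $\vec g=\sum_ia_i\vec y(S_i)$ satisfies $\tup{\vec g,\vec w}=0$. Since $r\le d$ and $(r+1)^2\le4^r$,
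$$\|\vec g\|_\infty\le(r+1)R\le 8^r\,r!\le H_d.$$
Genericity gives $\vec g=\vec 0$. We have $a_0\neq0$ by independence, and the coefficients are $-a_i/a_0$.
\end{proof}

The algorithm has three parameters: a constant \emph{degree} $k\ge1$, an integer \emph{penalty} $M\ge0$, and a \emph{feature map} $\psi:2^N\to\{0,1\}^\ell$ that the learner can evaluate in polynomial time. For the main theorem we only need $k=1$ and $\psi=(x_1,\dots,x_n)$.

Let $\F$ be the space of functions on $2^N$ that are polynomials of degree at most $k$ in the coordinates of $\psi$ and $\vec y$. It is spanned by the coordinates of
$$\vec z(T)=\big(1,\psi(T),\vec y(T)\big)^{\otimes k}\in\{0,1\}^D,\qquad D=(1+\ell+d)^k.$$
It contains $v$. For each fixed $S$, it also contains the Hamming distance
$$\Delta_S(T)=\sum_{a=1}^\ell|\psi_a(T)-\psi_a(S)|,$$
because each summand is either $\psi_a(T)$ or $1-\psi_a(T)$.

Write $Z(T)=\vec z(T)\vec z(T)^\top$. A \emph{pseudo-distribution} on a list of coalitions $T_1,\dots,T_q$ is a vector $\lambda\in\R^q$, possibly with negative entries, such that
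$$\sum_j\lambda_j=1\qquad\text{and}\qquad\sum_j\lambda_jZ(T_j)\succeq0.$$
We put $\pE f=\sum_j\lambda_jf(T_j)$. The second condition says that $\pE f^2\ge0$ for all $f\in\F$. If $f$ is $0/1$-valued then $f=f^2$ and $1-f=(1-f)^2$, so
\begin{equation}\label{eq:boolean}
0\le\pE f\le1\qquad\text{for every $0/1$-valued }f\in\F.
\end{equation}
The learner does not know which members of $\F$ are $0/1$-valued. The next lemma lets it enforce \eqref{eq:boolean} for all of them at once.

\begin{lemma}\label{lem:sdp}
Let $\vec w$ be generic. Given $T_1,\dots,T_q$ and their values, one can decide in polynomial time whether $Z(T_1),\dots,Z(T_q)$ are linearly independent. If they are, the maximum of a rational linear function over the pseudo-distributions on this list can be computed up to an additive error $\eta$, in time polynomial in the input size and $\log\frac1\eta$.
\end{lemma}
\begin{proof}
Scan the list using Lemma~\ref{lem:relations}. This selects a basis among the vectors $\vec y(T_j)$ and gives the coordinates $\alpha_j$ of each $\vec y(T_j)$ in that basis. So $\vec y(T_j)=Y\alpha_j$ for an unknown matrix $Y$ with independent columns. We can compute $\vec u_j=(1,\psi(T_j),\alpha_j)^{\otimes k}$, and $\vec z(T_j)=L\vec u_j$ for the injective map $L=\mathrm{diag}(1,I,Y)^{\otimes k}$. Hence
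$$\sum_j\lambda_jZ(T_j)=L\Big(\sum_j\lambda_j\vec u_j\vec u_j^\top\Big)L^\top.$$
The left side is zero, or positive semidefinite, exactly when the known matrix in parentheses is. This gives the independence test, and a polynomial-time membership test for the closed convex set $K$ of pseudo-distributions.

Assume independence. Within the hyperplane $\sum_j\lambda_j=1$, the set $K$ contains the standard simplex. It is also bounded. Indeed, for $\lambda\in K$ the diagonal entries of $\sum_j\lambda_jZ(T_j)$ lie in $[0,1]$ by \eqref{eq:boolean}, so all of its entries lie in $[-1,1]$. Choose $q$ positions on which the $0/1$ matrices $Z(T_j)$ are independent; Cramer's rule then gives $|\lambda_j|\le q!$. Given a membership test, an inscribed ball and a bound on the outer radius, the ellipsoid method approximates the maximum in the stated time \citep[Section 4.3]{GLS}. (If $q=1$, then $K$ is a single point.)
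\end{proof}

\paragraph{The algorithm.}
Fix an accuracy $\eta\in(0,1)$. The state is a list $T_1,\dots,T_q$ of coalitions with their values; initially it consists of $\emptyset$ alone. When $S$ is presented, compute a number in $[\mathit{OPT},\mathit{OPT}+\eta]$, where
\begin{align}
\mathit{OPT}=\max\ & \sum_{j=1}^q\lambda_j\big(v(T_j)-M\Delta_S(T_j)\big)\label{sdp}\\
\text{s.t. }\ & \lambda\text{ is a pseudo-distribution on }T_1,\dots,T_q.\notag
\end{align}
Round this number down to an integer to obtain the prediction $h(S)$. When $v(S)$ is revealed, append $S$ to the list if $Z(S)$ is not in the span of $Z(T_1),\dots,Z(T_q)$.

\medskip
Let $\bar v(S)$ be the supremum of $\pE[v-M\Delta_S]$ over all pseudo-distributions on all lists.

\begin{lemma}\label{lem:learner}
If $\vec w$ is generic, the algorithm makes at most $D^2$ updates, and each round takes time polynomial in $n$, $D$, $\log W$, $\log (M+1)$ and $\log\frac1\eta$. In every round $h(S)\le\bar v(S)+\eta$. In every round without an update, $h(S)\ge v(S)$.
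\end{lemma}
\begin{proof}
The $D\times D$ matrices $Z(T_j)$ remain linearly independent. Thus $q\le D^2$, and Lemma~\ref{lem:sdp} implements each round. The upper bound holds because $\mathit{OPT}\le\bar v(S)$.

If there is no update, then $Z(S)=\sum_j\lambda_jZ(T_j)$ for some $\lambda$. The top left entry of this equation gives $\sum_j\lambda_j=1$, and $Z(S)\succeq0$, so $\lambda$ is feasible in \eqref{sdp}. The first row gives $\pE f=f(S)$ for all $f\in\F$. Therefore $\mathit{OPT}\ge v(S)-M\Delta_S(S)=v(S)$. Since $v(S)$ is an integer, rounding down preserves the inequality.
\end{proof}

It remains to bound $\bar v$ from above, and this is where stability enters. A stable payoff vector certifies that no packing of teams earns more than its total. The certificate uses only $0/1$-valued functions, so pseudo-distributions must respect it.

\begin{theorem}\label{thm:main}
Generic synergy games can be learned online, in polynomial time per round and with update bound $(n+d+1)^2$, with the guarantee
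$$v(S)\le h(S)\le v(S)+\CoS(S).$$
Consequently they are efficiently PAC learnable with this guarantee, and those that are totally balanced are efficiently and exactly PAC learnable.
\end{theorem}
\begin{proof}
Take $k=1$, $\psi=(x_1,\dots,x_n)$, $M=W$ and $\eta=1/(2\,n!)$. Fix $S$ and a pseudo-distribution. Let $\vec p$ stabilize $S$ with $p(S)=v(S)+\CoS(S)$, and extend it to $N$ by setting $p_i=W$ for $i\notin S$. All $p_i$ are non-negative. Moreover $w_j\le p(B_j)$ for every team: if $B_j\subseteq S$ then $w_j\le v(B_j)\le p(B_j)$, and otherwise some member of $B_j$ is paid $W$.

A player who is present belongs to at most one team of a packing, and an absent player to none. Hence the function $x_i-\sum_{j:\,i\in B_j}y_j$ is $0/1$-valued. We apply \eqref{eq:boolean} to these functions, to each $y_j$ and to each $x_i$, and obtain
\begin{align*}
\pE v=\sum_jw_j\,\pE y_j
&\le\sum_{i\in N}p_i\sum_{j:\,i\in B_j}\pE y_j
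\;\le\;\sum_{i\in N}p_i\,\pE x_i\\
&\le p(S)+W\sum_{i\notin S}\pE x_i
\;\le\; p(S)+W\,\pE\Delta_S .
\end{align*}
So $\bar v(S)\le p(S)$, and Lemma~\ref{lem:learner} gives $h(S)\le p(S)+\eta$.

The number $p(S)$ is the optimum of a linear program with at most $n$ variables, a $0/1$ constraint matrix and integer data. Its denominator is therefore at most $n!$. Since $h(S)$ is an integer, $h(S)\le p(S)$. The remaining claims follow from Lemmas~\ref{lem:learner} and~\ref{lem:online}.
\end{proof}

The guarantee is local: a coalition whose own subgame has a non-empty core is predicted exactly in every round without an update, however unstable the rest of the game may be. It is also robust to the perturbation that makes a game generic. Raising each weight by at most $\sigma$ raises $\CoS(S)$ by at most $n\sigma$, since we can pay each player $\sigma$ more.

We next show that no efficient learner can promise a smaller multiple of the cost of stability. The passage from learners to circuits follows an idea of \citet{Schapire}.

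\begin{theorem}\label{thm:optimal}
Fix $\theta\in[0,1)$. Unless $\NP\subseteq\Ppoly$, generic synergy games are not efficiently PAC learnable with the guarantee $v(S)\le h(S)\le v(S)+\theta\,\CoS(S)$, even if all teams have four members.
\end{theorem}
\begin{proof}
We use the $\NP$-complete problem of exact cover by $3$-sets, on a ground set $X$ of size $3m$. The players are the elements of $X$ and one player $s_C$ for each triple $C\subseteq X$. The teams are the $d=\binom{3m}3$ sets $C\cup\{s_C\}$. Let $\gamma=(1-\theta)/m$. By Lemma~\ref{lem:generic} there are generic weights in $[A,(1+\gamma)A]$, for an integer $A$ of polynomial bit length.

Encode a family of triples by the coalition $S$ consisting of $X$ and the corresponding players $s_C$. Paying $(1+\gamma)A/3$ to each element of $X$ stabilizes $S$, so $v(S)+\CoS(S)\le(1+\gamma)mA$. Let $h(S)$ be acceptable. If the family contains an exact cover, then $h(S)\ge v(S)\ge mA$. If it does not, then $v(S)\le(1+\gamma)(m-1)A$, and
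$$h(S)\le(1-\theta)v(S)+\theta\big(v(S)+\CoS(S)\big)\le(1+\gamma)(m-1+\theta)A<mA.$$

Thus an efficient learner implies that, for every distribution over the $2^d$ families, some circuit of a fixed polynomial size decides exact cover with probability at least $\frac23$. By the minimax theorem, some distribution over these circuits is correct on each family with probability at least $\frac23$. By Hoeffding's inequality and a union bound, a majority vote of $O(d)$ of the circuits is correct on all families.
\end{proof}

\section{PAC Learnability of Common Classes of Generic Games}\label{sec:common}
We now turn to particular classes. When $v$ is defined by a minimization problem we run the algorithm on $-v$, whose weights are generic as well.

The lower bounds in this section use the \emph{formula assumption}: Boolean formulas of size $m$ on $m$ variables cannot be PAC learned in polynomial time, even improperly. \citet{KV} derive it from the hardness of inverting RSA, and also from the hardness of factoring Blum integers.

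\subsection{Network Flow Games}
In a \emph{directed flow game} the $n$ players are the arcs of a network with source $s$ and sink $t$. The weights are the capacities, and $v(S)$ is the value of a maximum flow through the arcs of $S$. In a \emph{two-way flow game} each player is a \emph{link}, consisting of two opposite arcs $e$ and $\bar e$, each with its own non-negative capacity; here $d=2n$. The network is \emph{known} if the learner is told $s$, $t$ and the endpoints of every player. The capacities are always unknown.

Flow games are totally balanced \citep{KZ}, but they can have exponentially many essential coalitions, so Theorem~\ref{thm:main} does not apply. We represent them by cuts. For each coalition $T$, choose a minimum cut $X_T$, that is, a vertex set containing $s$ but not $t$ that minimizes the capacity of the arcs of $T$ leaving it. Let $\vec y(T)$ mark these arcs.

The constraints satisfied by a cut depend on which links are present. The next lemma lets us specialize them to the coalition being predicted.

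\begin{lemma}\label{lem:pin}
Let $F$ be a multilinear polynomial of degree at most $k$ in $(\psi,\vec y)$, and let $\|F\|$ be the sum of the absolute values of its coefficients. Let $F^S$ be obtained by substituting the constants $\psi(S)$ for $\psi$. Every pseudo-distribution satisfies $|\pE F-\pE F^S|\le\|F\|\cdot\pE\Delta_S$.
\end{lemma}
\begin{proof}
It suffices to treat a single monomial. Substitute its features one at a time, and write $\delta_a=|\psi_a-\psi_a(S)|$. Substituting for $\psi_a$ changes the function by $0$ or by $\pm\delta_a\mu$, where $\mu$ is a monomial of degree at most $k-1$. Both $\delta_a\mu$ and $\delta_a(1-\mu)$ are $0/1$-valued members of $\F$. By \eqref{eq:boolean}, $0\le\pE[\delta_a\mu]\le\pE\delta_a$. Now sum over $a$.
\end{proof}

\begin{theorem}\label{thm:flow}
Generic two-way flow games on a known network can be learned exactly online, in polynomial time per round and with a polynomial update bound. Hence they are efficiently and exactly PAC learnable.
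\end{theorem}
\begin{proof}
For a coalition $T$, compute by a fixed rule a spanning tree of each component of the graph formed by its links. Root each tree, making $s$ the root of its component. We use the following features:
\begin{itemize}
\item $x_i(T)$, for each link $i$;
\item $c(T)$, which indicates that $s$ and $t$ are in the same component;
\item $\pi_{a,e}(T)$, for each vertex $a$ and arc $e$, which indicates that $e$ lies on the directed tree path to $a$ from the root of its component.
\end{itemize}
Take $k=3$, $M=20n^3W$ and $\eta=\frac12$. For each vertex $a$ define the polynomial
$$P_a=\sum_e\pi_{a,e}\,(y_e-y_{\bar e}).$$

Fix $T$, and let $\chi$ be the indicator function of $X_T$. If $e=(a,b)$ belongs to a link of $T$, then $y_e(T)-y_{\bar e}(T)=\chi(a)-\chi(b)$. The sum defining $P_a(T)$ therefore telescopes to $\chi(r)-\chi(a)$, where $r$ is the root of the component of $a$. It follows that on every coalition
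\begin{equation}\label{eq:potential}
c\,(P_t-1)=0\qquad\text{and}\qquad x_i\,(y_e-y_{\bar e}-P_b+P_a)=0,
\end{equation}
the latter for each arc $e=(a,b)$ of each link $i$. The left sides are multilinear polynomials $F$ of degree at most $3$, with $\|F\|\le8n+2\le10n$.

Now fix $S$ and a pseudo-distribution. Put $\tau=\pE\Delta_S$ and $\xi_e=\pE y_e$; these numbers are non-negative by \eqref{eq:boolean}. We claim that
\begin{equation}\label{eq:flowbound}
\pE v\ge v(S)-M\tau.
\end{equation}
If $c(S)=0$, then $v(S)=0$ and the claim is immediate. Otherwise let $\phi_a=\sum_e\pi_{a,e}(S)(\xi_e-\xi_{\bar e})$, so that $\phi_s=0$. Lemma~\ref{lem:pin}, applied to \eqref{eq:potential}, gives
$$\phi_t\ge1-10n\tau\qquad\text{and}\qquad\xi_e\ge\xi_e-\xi_{\bar e}\ge\phi_b-\phi_a-10n\tau$$
for every arc $e=(a,b)$ of a link in $S$. Summing along a simple $s$-$t$ path $\Pi$ in $S$, we get
$$\sum_{e\in\Pi}\xi_e\ge1-10n(n+1)\tau\ge1-20n^2\tau.$$
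Decompose a maximum flow of $S$ into simple paths, with $f_\Pi$ units on the path $\Pi$. These amounts sum to $v(S)\le nW$, and they load each arc $e$ by at most $w_e$. Hence
$$\pE v=\sum_ew_e\xi_e\ge\sum_\Pi f_\Pi\sum_{e\in\Pi}\xi_e\ge v(S)(1-20n^2\tau)\ge v(S)-M\tau,$$
which proves \eqref{eq:flowbound}.

For the game $u=-v$, inequality \eqref{eq:flowbound} says that $\bar u(S)\le u(S)$. By Lemma~\ref{lem:learner}, in each round without an update the prediction is an integer in $[u(S),u(S)+\frac12]$, and so it is exact.
\end{proof}

A \emph{series-parallel} network is built from single arcs, each directed from its source to its sink, by series and parallel composition. A \emph{min-sum function} has the form $v(S)=\min_{j\le m}\sum_{i\in S}w_{ji}$, with non-negative weights. The hard instances of \citet{BPZ} belong to these two classes.

\begin{corollary}\label{cor:sp}
Generic directed flow games on a known series-parallel network are efficiently and exactly PAC learnable. So are generic min-sum functions with a given number $m$ of sums, in time polynomial in $m$ as well.
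\end{corollary}
\begin{proof}
In a series-parallel network, $X_T$ can be chosen so that no arc enters it. This follows by induction. For a single arc take its source. For a parallel composition take the union of the two cuts. For a series composition, take the cut of the first part if it is the cheaper one; otherwise take all vertices of the first part together with the cut of the second. With this choice the identities \eqref{eq:potential} hold with $y_{\bar e}=0$ for every missing reverse arc $\bar e$, and the proof of Theorem~\ref{thm:flow} applies unchanged.

As \citet{BPZ} observe, a min-sum function is the flow through a series of $m$ bundles of $n$ parallel arcs, when $S$ is identified with the arcs indexed by its members in all bundles.
\end{proof}

We now show that each hypothesis of Theorem~\ref{thm:flow} is needed. The reductions use a standard universal formula. By the theorem of \citet{Spira}, a formula $f$ of size $m$ on $m$ variables has an equivalent formula of depth $O(\log m)$. After pushing negations down and duplicating subformulas, we may take this to be a complete binary tree with alternating levels of $\wedge$ and $\vee$ gates and a literal at each leaf. The tree has polynomial size and, apart from its literals, depends only on $m$. Replace each leaf by $\bigvee_l(\kappa_l\wedge l)$, where $l$ ranges over all $2m$ literals and the \emph{key bits} $\kappa_l$ are new for every leaf. The resulting formula computes $f$ under a key $\kappa$ that has exactly one $1$ per leaf.

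Turn this formula into a series-parallel network $\Gamma$ from $s$ to a vertex $o$, reading $\wedge$ as series composition and $\vee$ as parallel composition. Its arcs are \emph{key arcs} and \emph{literal arcs}. An assignment $\omega$ satisfies $f$ if and only if the arcs that are true under $\kappa$ and $\omega$ connect $s$ to $o$. This holds whether or not arcs may be traversed backwards.

\begin{theorem}\label{thm:flowhard}
Under the formula assumption, none of the following classes is efficiently and exactly PAC learnable:
\begin{enumerate}[(a)]
\item two-way flow games on a known network, with capacities in $\{0,1\}$;
\item generic two-way flow games on an unknown network;
\item generic directed flow games on a known network.
\end{enumerate}
Parts (b) and (c) hold even for learners that need only succeed with high probability over a random perturbation of the capacities.
\end{theorem}
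\begin{proof}
Add an arc $(o,t)$ to $\Gamma$, and call its capacity $w_0$. In each reduction, an assignment $\omega$ is mapped to the coalition $S_\omega$ of all players except the literal arcs that are false under $\omega$.

(a) Make every arc a link. Give each key link a capacity equal to its key bit, and every other link capacity $1$, in both directions. Then $v(S_\omega)=f(\omega)$, so a learner for $v$ learns $f$.

In the other two parts each arc is \emph{thin}, with base capacity $A$, or \emph{thick}, with base capacity $2nA$. Each capacity is increased by an independent uniform element of $\{0,\dots,A-1\}$. By Lemma~\ref{lem:generic}, an integer $A$ of polynomial bit length makes the capacities generic with high probability. The arc $(o,t)$ is always thin.

(b) Make every arc a link. Detach each key link whose bit is $0$, so that it joins two new vertices. Let all arcs other than $(o,t)$ be thick. The set of players does not depend on $f$, and $v(S_\omega)=w_0f(\omega)$. We can draw $w_0$ ourselves, and so convert examples of $f$ into examples of $v$, and predictions of $v$ into predictions of $f$.

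(c) Now the network may not depend on the key. We close an arc by saturating it with a flow that does not depend on $\omega$. Replace each key arc $(u,u')$ by a gadget with four new vertices $a,b,g,g'$ and the nine arcs
$$(u,a),\ (a,b),\ (b,u'),\ (g,a),\ (b,g'),\ (s,g),\ (g,t),\ (s,g'),\ (g',t).$$
If the key bit is $1$, the gadget is \emph{open}, and its thin arcs are $(s,g)$ and $(g',t)$. If the key bit is $0$, the gadget is \emph{closed}, and its thin arcs are $(g,t)$, $(s,g')$ and $(a,b)$. All remaining arcs, except $(o,t)$, are thick.

Let $X^*$ be the set of vertices reachable from $s$ along thick arcs of $S_\omega$. In an open gadget, $g'\in X^*$ and $g\notin X^*$, while $b\in X^*$ exactly when $u\in X^*$. In a closed gadget, $g,a\in X^*$ and $b,g'\notin X^*$. The only thick arcs into $t$ start at $g$ in an open gadget or at $g'$ in a closed one. Therefore $t\notin X^*$. Moreover, $o\in X^*$ if and only if $f(\omega)=1$.

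Thus $X^*$ is a cut that no thick arc of $S_\omega$ leaves. One thick arc outweighs all thin arcs together, so every minimum cut $X$ has this property too. Such an $X$ contains $X^*$. It also omits every vertex with a thick path to $t$, which includes $g$ in each open gadget and $b,g'$ in each closed one. Hence every thin gadget arc leaves $X$. The only other thin arc is $(o,t)$. It leaves $X$ if $o\in X^*$, and otherwise the cut $X^*$ avoids it. We conclude that
$$v(S_\omega)=C+w_0f(\omega),$$
where $C$ is the total capacity of the thin gadget arcs. The numbers of open and closed gadgets do not depend on $f$, so neither does the distribution of $(C,w_0)$. We draw this pair ourselves and finish as in (b).
\end{proof}

Part (c) and Theorem~\ref{thm:flow} describe nearly identical games. Giving each arc of the hard network a reverse arc of exponentially small random capacity barely changes any value, yet it makes the game learnable.

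\subsection{Assignment and Matching Games}
A \emph{matching game} is a synergy game whose teams are the edges of a graph on $N$. It is an \emph{assignment game} if the graph is bipartite. The learner knows neither the graph nor the bipartition.

\begin{theorem}\label{thm:assignment}
Generic assignment games are efficiently and exactly PAC learnable. Under the formula assumption, assignment games with unit weights are not.
\end{theorem}
\begin{proof}
Assignment games are totally balanced \citep{SS}, so the first claim follows from Theorem~\ref{thm:main}.

For the second we use the usual reduction from reachability to bipartite matching \citep{CSV}. In $\Gamma$, subdivide each literal arc by a new vertex, and delete the key arcs whose bit is $0$. Create players $s^+$ and $o^-$. For every other vertex $u$, create players $u^-$ and $u^+$ and join them by an edge. For each arc $(u,u')$ add the edge $\{u^+,u'^-\}$. The set of players does not depend on $f$.

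Let $S_\omega$ contain all players except those of the subdividing vertices whose literal is false under $\omega$, and write $|S_\omega|=2r+2$. The edges $\{u^-,u^+\}$ give a matching of size $r$ in $S_\omega$. Its augmenting paths correspond to the directed $s$-$o$ paths through the remaining vertices. Hence $v(S_\omega)=r+f(\omega)$, and a learner for $v$ learns $f$.
\end{proof}

In particular, genericity cannot be removed from Theorem~\ref{thm:main}. General matching games may have empty cores, but for them a higher degree brings the relative error as low as we wish.

\begin{theorem}\label{thm:matching}
For every fixed $k\ge1$, generic matching games are efficiently PAC learnable within the factor $\rho=1+\frac1{2k+2}$.
\end{theorem}
\begin{proof}
Use degree $k$, with $\psi=(x_1,\dots,x_n)$, $M=W$ and $\eta=1/(4k+4)$. Fix $S$ and a pseudo-distribution, and let $\xi_e=\pE y_e\ge0$. As in Theorem~\ref{thm:main}, $\sum_{e\ni i}\xi_e\le\pE x_i\le1$ for each player $i$. So the edges not contained in $S$ contribute at most $W\,\pE\Delta_S$ to $\pE v$.

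Let $U\subseteq S$ have odd size. If $|U|\le2k+1$, the function $g=\frac{|U|-1}2-\sum_{e\subseteq U}y_e$ takes values in $\{0,\dots,k\}$. By interpolation, the indicator of each event $g=j$ is a polynomial of degree $k$ in $g$, and so belongs to $\F$. Since $g$ is a non-negative combination of these indicators, \eqref{eq:boolean} gives $\sum_{e\subseteq U}\xi_e\le\frac{|U|-1}2$. If $|U|\ge2k+3$, the degree constraints give $\sum_{e\subseteq U}\xi_e\le\frac{|U|}2\le\rho\,\frac{|U|-1}2$.

Restricted to the edges inside $S$, the vector $\xi/\rho$ thus satisfies the non-negativity, degree and odd-set constraints. By the theorem of \citet{Edmonds} it is a convex combination of matchings in $S$. Hence $\bar v(S)\le\rho\,v(S)$. As $\rho\,v(S)$ is a multiple of $\frac1{2k+2}$ and $h(S)$ is an integer, Lemmas~\ref{lem:learner} and~\ref{lem:online} complete the proof.
\end{proof}

\subsection{Additional Classes of Generic Games}
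We close with three shorter applications.

\paragraph{OXS Valuations:}
The value of a set of items is the weight of its best matching to a fixed set of unit-demand agents. This is an assignment game in which the agents belong to every sampled coalition. Given the number of agents, Theorem~\ref{thm:assignment} learns generic OXS valuations exactly.

\paragraph{Games on Interaction Graphs:}
Suppose that every team of a generic synergy game is connected in some graph on $N$, which the learner need not know. If the graph is a forest, the game is totally balanced \citep{Demange}, and Theorem~\ref{thm:main} learns it exactly. If the graph has treewidth $r$, then $v(S)+\CoS(S)\le(r+1)v(S)$ \citep{MZER}, and the same algorithm learns the game within a factor $r+1$. Its running time does not depend on $r$.

\paragraph{Facility Location Games:}
The players are clients. Opening facility $f$ costs $w_f$, connecting client $i$ to it costs $w_{if}$, and $v(S)$ is the least cost of serving $S$. Let $\vec y(S)$ mark the facilities and connections used. The functions $y_f-y_{if}$ are $0/1$-valued, and $\sum_fy_{if}=x_i$. So with $k=1$ and $\psi=(x_1,\dots,x_n)$, the vector $\pE\vec y$ is a fractional solution that serves client $i$ to the extent $\pE x_i$. Completing the service of $i\in S$ costs at most $2W(1-\pE x_i)$. Thus $\pE v\ge\mathit{LP}(S)-2W\,\pE\Delta_S$, where $\mathit{LP}(S)$ is the optimum of the standard linear relaxation. For generic costs, Lemma~\ref{lem:learner} with $M=2W$ gives the guarantee $\mathit{LP}(S)-\eta\le h(S)\le v(S)$. Since $\mathit{LP}(S)$ is the largest total that can be charged to $S$ without overcharging a subcoalition \citep{GS}, the error is again bounded, up to $\eta$, by the subsidy needed for stability.

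\section{Discussion}
Our algorithm reads the low-order bits of the values, and some such requirement is unavoidable. If the reported values may be off by $n$ times the size of the perturbation, an adversary can report the unperturbed game, and the lower bound of Theorem~\ref{thm:assignment} returns. We do not know how far the $O(d^2\log d)$ random bits per weight can be reduced, or when our hypotheses can be made proper.

Three natural classes remain unresolved. For matching games we have an approximation scheme but no exact learner; Theorem~\ref{thm:optimal} does not exclude one, as it uses larger teams. Undirected flow games, in which both directions of a link share one generic capacity, are covered by neither Theorem~\ref{thm:flow} nor Theorem~\ref{thm:flowhard}. Finally, in linear production games with generic prices and endowments, the slack of a constraint can take many values, so \eqref{eq:boolean} no longer applies. Learning them would amount to predicting the optimum of a general unknown linear program from its past optimal values.

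\end{document}
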